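# Approximate Efficient Sets of Multiple Objective Median Problems with Arbitrary Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A new facility is to be located in the plane with respect to $Q$ median criteria, and travel is obstructed by barriers. We show that if all criteria use the same norm, then $O(Q\varepsilon^{-2}\log^2(2/\varepsilon))$ locations approximate the whole efficient set within a factor $1+\varepsilon$ in every criterion. A bound $O(Q^3\varepsilon^{-2})$ holds as well. The constants are absolute, so neither bound depends on the barriers, the existing facilities or their weights. For $Q\ge3$, there are instances without barriers that require $\Omega(Q\varepsilon^{-2})$ locations. The upper bounds extend to forbidden regions and planar networks, and they yield a polynomial algorithm for polygonal barriers and line barriers. A common norm is essential: with $Q$ different $l_p$ norms, polygonal barriers and a prescribed set of admissible sites, order $\varepsilon^{-(Q-1)}$ locations may be needed.

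## 1 Introduction

Decision makers who attach different weights to the same customers will rarely agree on a site. It is then natural to offer them a list that contains every reasonable compromise. For median criteria in the unobstructed plane, convexity gives a good description of these compromises [8, 16]. Barriers to travel destroy convexity, already for a single criterion [11].

Klamroth and Wiecek [12] introduced the Multiple Objective Median Problem with barriers. For one line barrier with passages they decomposed it into convex subproblems, and they gave an algorithm for two criteria with a common distance function. They called for the study of other barriers, but cautioned that the complexity of such problems might stand in the way of approximating their efficient sets. We show that, for a common distance function and any number of criteria, barriers have almost no effect on the worst-case size of an approximation.

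Let $F\subseteq\mathbb R^2$ be the region left free by the barriers. Fix a norm, and let $d(X,Y)$ be the infimum of the lengths of polygonal paths from $X$ to $Y$ in $F$. We assume that this distance is finite. For a line barrier, $F$ consists of two closed half-planes joined only at the passages.

Only one property of $d$ will be used. Call a metric space $(F,d)$ *planar* if, for every $\tau>0$, every finite subset of $F$ is contained in the vertex set of a finite connected planar graph $G$ with positive edge lengths such that $d\le d_G\le(1+\tau)d$ on that subset. Barrier distances are planar: take the union of almost shortest polygonal paths between all pairs of the given points. Distances in planar networks are planar too.

Let $Ex_1,\dots,Ex_M\in F$ be distinct existing facilities, $M\ge2$, and let $V\subseteq F$ be any nonempty set of admissible sites. The problem is

$$\min_{X\in V}\ [f_1(X),\dots,f_Q(X)],\qquad f_q(X)=\sum_{m=1}^M w_{q,m}\,d(X,Ex_m). \tag{1}$$

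The weights are positive, and we normalize them so that $\sum_m w_{q,m}=1$. For barrier distances and $V=F$, this is $1/P/\mathcal B/d_{\mathcal B}/Q-\sum$ in the classification used in [12].

Throughout, $0<\varepsilon\le1$. A point $X'$ *$\varepsilon$-dominates* $X$ if $f_q(X')\le(1+\varepsilon)f_q(X)$ for all $q$. A subset of $V$ is an *$\varepsilon$-Pareto set* if every point of $V$ is $\varepsilon$-dominated by one of its members. Such a set contains a $(1+\varepsilon)$-optimal site for every monotone, positively homogeneous aggregation of the criteria.

**Theorem 1** *There is an absolute constant $C$ such that every problem (1) in a planar metric space has an $\varepsilon$-Pareto set with at most*

$$\frac{C}{\varepsilon^2}\,\min\{\,Q\log^2(2/\varepsilon),\ Q^3\,\} \tag{2}$$

*points.*

If every site is weakly dominated by an efficient one, the theorem can be applied with the efficient set in place of $V$. The list then consists of efficient solutions. For absolute errors the logarithms disappear.

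**Theorem 2** *Consider (1) in a planar metric space, and suppose that $d(X,Ex_m)\le\Delta$ for all $X\in V$ and all $m$. Then there is a set $S\subseteq V$ of $O(Q/\varepsilon^2)$ points such that for every $X\in V$ some $X'\in S$ satisfies $f_q(X')\le f_q(X)+\varepsilon\Delta$ for all $q$.*

For $Q\ge3$ and $\varepsilon\le1/10$ we prove lower bounds $\Omega(Q/\varepsilon^2)$ in both settings. In this range Theorem 2 is optimal. Theorem 1 is optimal for each fixed $Q$, and it is optimal up to the factor $\log^2(2/\varepsilon)$ uniformly in $Q$.

The general bound for $Q$ objectives is $O((1+\varepsilon^{-1}\log\Phi)^{Q-1})$ for fixed $Q$, where $\Phi$ is the ratio between the largest and the smallest objective value [17, 1]. Theorem 1 replaces the exponent $Q-1$ by $2$ and removes $\Phi$.

The closest structural results known to us concern planar graphs. For a single $k$-median objective on $n$ vertices, Cohen-Addad, Pilipczuk and Pilipczuk [4] reduce the number of candidate sites to $k(\varepsilon^{-1}\log n)^{O(\varepsilon^{-3})}$. In unweighted planar graphs, Joret and Rambaud [10] show that there are $O(r^4k)$ vectors of distances to $k$ terminals, truncated at $r$. Fredslund-Hansen, Mozes and Weimann [5], improving on Li and Parter [14], show that such graphs have $O(k^2)$ patterns of distance differences along a face of length $k$. Polynomial bounds on rounded distance vectors in weighted planar graphs are used in [13]. These counts concern individual distances at one scale. Each criterion in (1) averages over arbitrarily many facilities, and relative errors must be controlled at all scales together.

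Our proof assigns an area to each trade-off and bounds the total area available. Several of its tools are borrowed:

- estimating areas through the cyclic order of gradients of distance functions, as in Ivanov [9];
- bounding the area of a ball through the lengths of level curves, as in [7];
- the fact that a Voronoi diagram of three sites has at most two vertices, see [6];
- cutting a planar graph along shortest paths [15], with less precision far from their roots [4].

Section 2 proves Theorems 1 and 2, using a decomposition that is given in the Appendix. Section 3 describes the algorithm, Section 4 gives the examples behind the lower bounds, and Section 5 states what remains open.

## 2 General Results

Logarithms are to base 2, and all implied constants in this section are absolute. An *$\varepsilon$-antichain* is a set in which no point $\varepsilon$-dominates another. The first lemma is the semi-kernel theorem of Chvátal and Lovász [3] in the form needed here.

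**Lemma 1** *Problem (1) has a finite $\varepsilon$-Pareto set that is an $(\varepsilon/4)$-antichain.*

**Proof:** Fix $X_0\in V$. It weakly dominates every $X$ with $d(X,X_0)\ge2\max_m d(X_0,Ex_m)$. Since $f_q\ge d(Ex_1,Ex_2)\min_m w_{q,m}$, the objective vectors of the other sites lie in a compact subset of $(0,\infty)^Q$. Hence a finite $(\varepsilon/4)$-Pareto set exists.

Scan this set in any order, keeping a point unless it is $(\varepsilon/4)$-dominated by a point already kept. Scan the survivors in the reverse order, starting afresh with the same rule. The result is an $(\varepsilon/4)$-antichain. It is an $\varepsilon$-Pareto set because $(1+\varepsilon/4)^3\le1+\varepsilon$. □

It therefore suffices to bound the size of a finite antichain. Being an antichain is expressed by finitely many strict inequalities, so we may replace $(F,d)$ by a finite simple plane graph $G$. We write its vertices in lower case, and

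$$f_q(x)=\int d(x,y)\,d\mu_q(y)$$

with probability measures $\mu_q$ on the vertices. The triangle inequality gives

$$|f_q(x)-f_q(x')|\le d(x,x')\le f_q(x)+f_q(x'). \tag{3}$$

We first study a triangulated closed disc $H$ with positive edge lengths. To measure areas, we turn it into a surface. Let $L$ exceed the total length of $H$. Replace each triangle by a tube made of three flat rectangles of height $L$, and close the tube with three isosceles triangles with legs $L$. The result is a piecewise flat disc $D$ with the same boundary as $H$.

A shortest path between vertices of $H$ cannot reach the top of a tube, and projecting a tube onto its base does not increase lengths. Thus $D$ induces the distance $d_H$ on these vertices. For a vertex $y$ of $H$, let $d_y$ be the distance to $y$ in $D$.

Shortest paths in $D$ are polygonal with a bounded number of segments [2, Chapter I.7]. Consequently each $d_y$ is semialgebraic on each flat piece. Call an interior point $z$ of a flat piece *regular* if all $d_y$ are smooth at $z$. Almost every point is regular. Every shortest path from a regular point $z$ to $y$ starts in the direction of the unit vector $-\nabla d_y(z)$. Exchanging initial subpaths shows:

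(∗) *If $\nabla d_y(z)\ne\nabla d_{y'}(z)$, then shortest paths from $z$ to $y$ and to $y'$ meet only at $z$.*

For vertices $a,b,c$ put

$$[a,b,c]=|\det(\nabla d_a-\nabla d_c,\ \nabla d_b-\nabla d_c)|.$$

This function on $D$ is twice the area of the triangle formed by the three gradients, so it is symmetric in $a,b,c$. We write $\operatorname{osc}_E g=\sup_E g-\inf_E g$.

**Lemma 2**

*(i) For every measurable $E\subseteq D$,*

$$\int_E[a,b,c]\le2\operatorname{osc}_E(d_a-d_c)\operatorname{osc}_E(d_b-d_c).$$

*(ii) Let $s_1,\dots,s_k$ be boundary vertices in cyclic order, and put $s_{k+1}=s_1$. For any two of them, $s$ and $s'$, and any vertex $y$, we have at regular points*

$$[s,s',y]\le\sum_{i=1}^k[s_i,s_{i+1},y].$$

**Proof:** (i) By the area formula, it suffices to show that $(d_a-d_c,\,d_b-d_c)$ takes any value $(u,v)$ at no more than two regular points where $[a,b,c]\ne0$. Suppose that there are three such points $z_1,z_2,z_3$. The functions $d_a-u$, $d_b-v$ and $d_c$ agree at each $z_j$.

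Along a shortest path from $z_j$ to $a$, the first function decreases at unit speed. It is strictly the smallest of the three at every point of this path other than $z_j$. Indeed, a point of equality would lie on a shortest path from $z_j$ to $b$ or $c$, contradicting (∗). The same holds with $b$ or $c$ in place of $a$.

After the $z_j$ are removed, the paths to $a$, to $b$ and to $c$ therefore form three disjoint connected sets, each adjacent to all three $z_j$. This is a $K_{3,3}$ minor in a disc, which is impossible.

(ii) Three shortest paths to the boundary with different initial directions meet only at their starting point. Their directions thus have the same cyclic order as their endpoints (compare [9, Lemma 2.3]). The gradients $\nabla d_{s_i}$ lie on the unit circle, so every edge of their convex hull joins $\nabla d_{s_i}$ to $\nabla d_{s_{i+1}}$ for some $i$. The triangles spanned by these edges and $\nabla d_y$ cover the convex hull of all $k+1$ gradients. The inequality follows by comparing areas. □

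Fix a boundary vertex $a$ and put $g_y=d_y-d_a$. Suppose that we are given weights $\omega_s\ge0$ on the boundary vertices, a finite measure $\nu$ on the vertices, and for each vertex $y$ a compact interval $I_y$ of length $\rho_y$. Let $\hat g_y(z)$ be the point of $I_y$ nearest to $g_y(z)$, and let $\chi_y$ be the indicator function of $\{g_y\in I_y\}$. Define a pseudometric on $D$ by

$$\delta(x,z)=\max_s\omega_s|g_s(x)-g_s(z)|+\int|\hat g_y(x)-\hat g_y(z)|\,d\nu(y). \tag{4}$$

The corresponding area density is

$$J=\max_{s,s'}\omega_s\omega_{s'}[s,s',a]+2\int\chi_y\max_s\omega_s[s,y,a]\,d\nu(y)+\iint\chi_y\chi_{y'}[y,y',a]\,d\nu(y)\,d\nu(y'). \tag{5}$$

Let $\ell$ be the $\delta$-length of $\partial D$, and put $\beta=\int\rho_y\,d\nu(y)$.

The next lemma is the core of the argument. Each point of a separated set lies near the boundary, occupies a definite area, or is enclosed together with a definite amount of demand by a short curve.

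**Lemma 3** *Let $\eta>0$, and let $P\subset D$ be a finite set with $\delta(x,x')>4\eta$ for all distinct $x,x'\in P$. Put $E_x=\{z:\delta(x,z)\le\eta\}$ and $E=\bigcup_{x\in P}E_x$. Then*

$$|P|\le1+\frac{\ell}{\eta}+\frac8{\eta^2}\int_EJ+\frac{4\beta}{\eta}\Big(1+\frac\beta\eta\Big).$$

**Proof:** Points of different sets $E_x$ have $\delta$-distance greater than $2\eta$. Hence at most $1+\ell/\eta$ of these sets meet $\partial D$, and at most $8\eta^{-2}\int_EJ$ of them satisfy $\int_{E_x}J\ge\eta^2/8$. Let $P'$ be the set of points $x$ to which neither case applies.

*Step 1: a short curve around each $x\in P'$.* Outside finitely many semialgebraic arcs and points, the $\delta$-speed in direction $v$ is

$$N(v)=\max_s\omega_s|\langle\nabla g_s,v\rangle|+\int|\langle\nabla\hat g_y,v\rangle|\,d\nu(y).$$

This is the support function of the convex set

$$\Omega=\operatorname{conv}\{\pm\omega_s\nabla g_s\}+\sum_y\nu(y)\,[-\nabla\hat g_y,\nabla\hat g_y].$$

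Since $\nabla\hat g_y=\chi_y\nabla g_y$ almost everywhere, bilinearity gives $|\det(\alpha,\alpha')|\le J$ for all $\alpha,\alpha'\in\Omega$.

The function $h=\delta(x,\cdot)$ is Lipschitz and piecewise semialgebraic. Almost everywhere it satisfies $|\langle\nabla h,v\rangle|\le N(v)$ for all $v$, which means that $\nabla h\in\Omega$. Therefore $N(\nabla h^\perp)\le J$, where $\perp$ denotes rotation by a right angle. The coarea formula yields

$$\int_{\eta/2}^{\eta}\big(\delta\text{-length of }\{h=t\}\big)\,dt\le\int_{E_x}J<\frac{\eta^2}8.$$

For all but finitely many $t$, the level set is a finite graph that meets the exceptional arcs in finitely many points. Choose such a $t\in(\eta/2,\eta)$ for which it has $\delta$-length less than $\eta/4$. This level set avoids $\partial D$ and separates $x$ from $\partial D$. It therefore contains a Jordan curve $\gamma_x$ whose open interior $U_x$ contains $x$.

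*Step 2: the curve encloses demand.* Let $z\in U_x$, and let $y\notin U_x$ be a vertex. A shortest path from $z$ to $y$ meets $\gamma_x$, and $g_y$ is nonincreasing along it. A shortest path from $z$ to $a$ also meets $\gamma_x$, and $g_y$ is nondecreasing along it. Thus

$$\min_{\gamma_x}g_y\le g_y(z)\le\max_{\gamma_x}g_y. \tag{6}$$

The same holds for $\hat g_y$. All boundary vertices lie outside $U_x$. Evaluate (4) at $x$ and a point of $\gamma_x$. By (6), the maximum and the integral over $y\notin U_x$ together contribute at most the $\delta$-length of $\gamma_x$. Since the total is $t>\eta/2$,

$$\int_{U_x}\rho_y\,d\nu(y)>\eta/4. \tag{7}$$

*Step 3: no vertex is enclosed too often.* Suppose that a vertex $y_0$ lies in $k$ of the sets $U_x$. Their boundary curves are disjoint, so these sets are nested. A shortest path from $y_0$ to $a$ meets all $k$ curves. Choose one intersection point on each, and number them $z_1,\dots,z_k$ along the path.

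By (6) for the outermost curve, the first term of $\delta(z_i,z_{i+1})$ is less than $\eta/4$. As $\delta(z_i,z_{i+1})>2\eta$, the second term exceeds $\eta$. Every $\hat g_y$ is nondecreasing along the path, so the second terms add up to at most $\beta$. Hence $k\le1+\beta/\eta$.

Summing (7) over $P'$ now gives $|P'|\,\eta/4\le\beta(1+\beta/\eta)$. □

**Corollary 1** *Let $a$ be a vertex of $G$, let $g_y=d(\cdot,y)-d(\cdot,a)$, and let $\nu$ be a finite measure on the vertices. Suppose that $\int|g_y(x)-g_y(x')|\,d\nu(y)>4\eta$ for all distinct $x,x'$ in a vertex set $P$. Then $|P|=O(1+\beta^2/\eta^2)$, where $\beta=\int\operatorname{osc}_Pg_y\,d\nu(y)$.*

**Proof:** Draw $G$ inside a triangle with corner $a$ and very short sides, and triangulate with very long edges. Distances in $G$ do not change. Take $\omega=0$, and let $I_y$ be the smallest interval containing $g_y(P)$. If the outer sides are short enough, then $\ell\le\eta$. Lemma 2(i) gives $\int_DJ\le2\beta^2$, and Lemma 3 applies. □

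To obtain a bound that is linear in the number of criteria, we cut $G$ into discs that each contain little demand. The following lemma is proved in the Appendix.

**Lemma 4** *Let $G'$ be a plane triangulation with a rooted spanning forest of at most $n$ trees. Let $\mu$ be a measure of total mass at most $n$ on the vertices. Then $G'$ has a connected subgraph $\Gamma$ that contains all roots and has at most $32n$ faces. Each face is either a triangle of $G'$ or has both of the following properties:*

*(i) the vertices in the open face have mass at most $1$;*

*(ii) its boundary walk consists of one or two non-forest edges, alternating with simple forest paths, which may be single vertices.*

**Lemma 5** *There is an absolute constant $C_1$ with the following property. Let $A$ be a nonempty set of at most $n$ vertices of $G$, and let $\mu$ be a measure of total mass at most $n$ on the vertices. Let $R\ge16$ be a power of two, and let $0<\eta\le1/R$. Let $P$ consist of more than $C_1n\eta^{-2}\log R$ vertices, each within distance $2$ of $A$.*

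*Then there are distinct $x,x'\in P$ with $d(x,x')\le12$, and a function $e\ge0$ with $\int e\,d\mu\le4\eta$, such that*

$$d(x',y)\le d(x,y)+4\eta\,(2+d(x,y))+e(y)\qquad\text{whenever }d(x,y)\le R-2. \tag{8}$$

**Proof:** Delete all vertices farther than $R$ from $A$ and all edges longer than $R$. Complete what remains to a plane triangulation $G'$ with new edges of length $2R$. Every path of $G$ of length at most $R-2$ that starts in $P$ survives in $G'$. Every walk in $G'$ of length less than $2R$ is a walk in $G$.

Apply Lemma 4 with a shortest path forest rooted at $A$. Assign each point of $P$ to a face of $\Gamma$ whose closure contains it. The faces that are triangles of $G'$ receive $O(n)$ points.

Consider any other face. Cutting along its boundary walk gives a triangulated disc $H$. For each point assigned to the face, choose one copy in $H$. The boundary of $H$ has length at most $8R$. For $t\ge2$, let $S_t$ be the set of boundary vertices $s$ with $d(s,A)\le t$. A simple forest path first approaches its root and then moves away from it. Hence $S_t$ is the vertex set of at most two boundary paths, each of length at most $2t$.

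The forest path from an assigned point to $A$ reaches the boundary in $S_2$ after length at most $2$. Choose one vertex on each of the paths forming $S_2$. Every assigned point is within $d_H$-distance $6$ of a chosen vertex. In this way the remaining points of $P$ are divided into $O(n)$ groups. It suffices to find $x,x'$ in any group whose size exceeds a suitable constant times $\eta^{-2}\log R$.

Fix a group, with disc $H$ and chosen vertex $a$. Let $\nu$ be the restriction of $\mu$ to the open face, and put

$$\omega_s=\frac1{\max\{1,d(s,A)\}},\qquad I_y=[\,d_H(a,y)-12,\ d_H(a,y)\,].$$

On the group, $\hat g_y=g_y$. Moreover $\beta\le12$. Since $\delta$ is at most four times the distance in $D$, we have $\ell\le32R\le32/\eta$.

Let $E$ be the set of points within $\delta$-distance $\eta$ of the group. We claim that $\int_EJ=O(\log R)$. Since $\omega_s\ge1/R\ge\eta$, every boundary vertex satisfies $\operatorname{osc}_Eg_s\le14$. For boundary vertices $s,s'$ and any vertex $y$, Lemma 2(i) therefore gives

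$$\int_E\chi_y[s,s',y]\le2\cdot26\cdot\min\{28,\ 2d_H(s,s')\}.$$

Let $\Theta_t(y)$ be the sum of $[s,s',y]$ over cyclically consecutive vertices $s,s'$ of $S_t$. All but at most two of these pairs are edges of paths of total length at most $4t$. Hence $\int_E\chi_y\Theta_t(y)=O(t)$. This includes $y=a$, for which $\chi_a=1$.

Let $t$ range over $2,4,\dots,R$. If $t$ is the least value with $s\in S_t$, then $\omega_s\le2/t$. All weights are at most $1$, so Lemma 2(ii) bounds the first two terms of (5) by

$$\sum_t\frac2t\Big(\Theta_t(a)+2\int\chi_y\Theta_t(y)\,d\nu(y)\Big).$$

The integral of this expression over $E$ is $O(\log R)$. The last term of (5) has integral at most $2\beta^2$. The claim follows.

By Lemma 3, a sufficiently large group contains distinct points $x,x'$ with $\delta(x,x')\le4\eta$. Clearly $d(x,x')\le d_H(x,x')\le12$. Name them so that $d_H(x',a)\le d_H(x,a)$. For every vertex $v$ of $H$ with $d_H(x,v)\le R-2$ we have $d_H(x',v)<2R$, and thus

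$$d(x',v)\le d_H(x',v)\le d_H(x,v)+|g_v(x)-g_v(x')|. \tag{9}$$

Put $e(y)=|g_y(x)-g_y(x')|$ for $y$ in the open face, and $e(y)=0$ elsewhere. Then $\int e\,d\mu\le4\eta$.

Let $d(x,y)\le R-2$, and take a shortest path from $x$ to $y$ in $G$. If it avoids $\Gamma$, it lies in $H$, and (9) with $v=y$ gives (8). Otherwise its initial part, up to its first vertex on $\Gamma$, is a path in $H$ to a boundary vertex $s$. In that case

$$|g_s(x)-g_s(x')|\le4\eta/\omega_s\le4\eta\,(2+d(x,y)).$$

Apply (9) with $v=s$ and add $d(s,y)$ to obtain (8). □

**Proof of Theorem 2:** Scale so that $\Delta=1$. The argument of Lemma 1 and the passage to a graph also work for absolute errors. It is therefore enough to show that every set $P$ of more than a constant times $Q/\varepsilon^2$ vertices, each within distance $2$ of all facilities, contains distinct $x,x'$ with $f_q(x')\le f_q(x)+\varepsilon$ for all $q$.

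Apply Lemma 5 with $A=\{Ex_1\}$, $\mu=\sum_q\mu_q$, $n=Q$, $R=16$ and $\eta=\varepsilon/20$. Integrating (8) against $\mu_q$ gives $f_q(x')\le f_q(x)+20\eta$. □

For relative errors, the natural scale at a point $x$ is $\lambda(x)=\min_qf_q(x)$. We first treat one scale.

**Corollary 2** *Let $P$ be an $\varepsilon$-antichain for $n$ criteria given by arbitrary probability measures on the vertices of $G$. If $1/8\le\lambda\le1$ on $P$, then $|P|=O(n\varepsilon^{-2}\log(2/\varepsilon))$.*

**Proof:** Let $A$ contain one minimizing vertex for each criterion. By (3), every point of $P$ is within distance $2$ of $A$. Let $R$ be the least power of two with $R\ge112/\varepsilon$, and put $\eta=1/R$ and $\mu=\sum_q\mu_q$.

If $P$ is too large, Lemma 5 provides a pair $x,x'$. For $d(x,y)>R-2$ we have $d(x',y)\le d(x,y)+12\le(1+16\eta)\,d(x,y)$. Together with (8), this gives

$$f_q(x')\le(1+16\eta)f_q(x)+12\eta\le(1+112\eta)f_q(x)$$

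for all $q$. Thus $x'$ $\varepsilon$-dominates $x$, a contradiction. □

It remains to add up the scales. At any one scale, many criteria are either too distant to matter or indistinguishable from one another.

**Proof of Theorem 1:** By Lemma 1, it suffices to prove a bound of the form (2) for an $\varepsilon$-antichain $P$ in $G$. Let $c_q$ be a vertex minimizing $f_q$, and put $r_q=f_q(c_q)$ and $K=64/\varepsilon$. For each $r\in\{2^j:j\in\mathbb Z\}$ define

$$P_r=\{x\in P:\ r/2<\lambda(x)\le r\},\qquad\sigma=r/K.$$

Let $\pi(t)$ be the largest size of a subset of $\{c_1,\dots,c_Q\}$ whose mutual distances exceed $t$. Let $Y_r$ be such a subset for $t=\sigma$, of size $\pi(\sigma)$. Every $c_q$ has a point $u_q\in Y_r$ within distance $\sigma$.

At scale $r$, call criterion $q$ *small* if $r_q\le\sigma$, and *medium* if $\sigma<r_q\le Kr$. Put $\tilde f_q=d(\cdot,u_q)$ for small $q$, and $\tilde f_q=f_q$ otherwise. For small $q$ we have $f_q(u_q)\le2\sigma$, so (3) gives

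$$|\tilde f_q-f_q|\le2\sigma\qquad\text{for all }q. \tag{10}$$

Call $q$ *relevant* for $x\in P_r$ if $f_q(x)\le Kr$. Relevant criteria are small or medium. Call $x$ *simple* if all its relevant criteria are small and have the same point $u_q$. Otherwise call $x$ *mixed*.

*Step 1: there are at most $Q$ simple points in total.* Let $x\in P_r$ be simple, with $f_p(x)=\lambda(x)$. Suppose that another point $x'\in P$ has $f_p(x')\le f_p(x)$. For relevant $q$, (10) gives $|f_q-f_p|\le4\sigma$, and therefore

$$f_q(x')\le f_p(x)+4\sigma\le(1+8/K)f_q(x).$$

For all other $q$, the inequality $d(x,x')\le2r$ gives $f_q(x')\le(1+2/K)f_q(x)$. Thus $x'$ would $\varepsilon$-dominate $x$. Every simple point is consequently the unique minimizer on $P$ of some criterion.

*Step 2: the mixed points at one scale.* Consider the functions $\tilde f_q$ for which $q$ is relevant for some mixed point of $P_r$. Let $n_r$ be the number of distinct functions among them. We claim that the mixed points of $P_r$ form an $(\varepsilon/2)$-antichain for these functions.

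Let $x,x'$ be two such points. Some $q$ satisfies $f_q(x')>(1+\varepsilon)f_q(x)$. If $q$ is not relevant for $x$, then $d(x,x')>\varepsilon Kr=64r$. A criterion attaining $\lambda(x)$ then exceeds $63r$ at $x'$, and we use it instead. So $q$ may be taken relevant for $x$, and (10) yields

$$\tilde f_q(x')-(1+\varepsilon/2)\tilde f_q(x)>\varepsilon r/4-5\sigma>0.$$

This proves the claim. At a mixed point, the minimum of the $n_r$ functions lies in $[r/4,2r]$. After scaling, Corollary 2 shows that $P_r$ has $O(n_r\varepsilon^{-2}\log(2/\varepsilon))$ mixed points.

*Step 3: summation over the scales.* Call $u\in Y_r$ *crowded* if another point of $Y_r$ is within distance $8Kr$. Take $\pi(17Kr)$ of the points $c_q$ with mutual distances greater than $17Kr$. Their points $u_q$ form a set $W\subseteq Y_r$ of the same size, with mutual distances greater than $16Kr$. Each crowded point of $W$ has a point of $Y_r\setminus W$ within distance $8Kr$, and no such point serves two members of $W$. Hence at most $2(\pi(r/K)-\pi(17Kr))$ points are crowded.

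Let $b_r$ be the number of medium criteria. Suppose that a small criterion $q$ is relevant for a mixed point $x$ and that $u_q$ is not crowded. The points $u_{q'}$ of all small criteria relevant for $x$ lie within $2Kr$ of $x$, so they all equal $u_q$. Since $x$ is mixed, some medium criterion $p$ is relevant for it. By (3), $d(x,c_p)\le2Kr$, and so $d(u_q,c_p)\le4Kr$. At most one point of $Y_r$ that is not crowded can lie this close to a given $c_p$. We conclude that

$$n_r\le2\big(\pi(r/K)-\pi(17Kr)\big)+2b_r.$$

The function $\pi$ is nonincreasing with values in $[1,Q]$. By telescoping, the differences in parentheses add up to at most $Q\lceil\log(17K^2)\rceil$. Each criterion is medium at $O(\log K)$ scales. Therefore

$$\sum_rn_r=O(Q\log(2/\varepsilon)). \tag{11}$$

Steps 1 to 3 give $|P|=O(Q\varepsilon^{-2}\log^2(2/\varepsilon))$.

*Step 4: the bound without logarithms.* Let $P_{r,p}$ be the set of mixed points $x\in P_r$ with $f_p(x)=\lambda(x)$. Put

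$$a=c_p,\qquad\kappa_q=\max\{r,f_q(a)\},\qquad\nu=\sum_q\mu_q/\kappa_q.$$

For $x\in P_{r,p}$ we have $d(x,a)\le2r$, and hence $\kappa_q\le5f_q(x)$. Let $x,x'\in P_{r,p}$ be distinct, with $d(x',a)\le d(x,a)$. In the notation of Corollary 1, some $q$ satisfies

$$\varepsilon\kappa_q/5<f_q(x')-f_q(x)\le\int|g_y(x')-g_y(x)|\,d\mu_q(y).$$

Corollary 1 with $\eta=\varepsilon/20$ thus gives $|P_{r,p}|=O(1+\beta_{r,p}^2/\varepsilon^2)$, where $\beta_{r,p}$ is the value of $\beta$ for this set. The oscillation of $g_y$ on $P_{r,p}$ is at most $\min\{4r,2d(a,y)\}$, so

$$\beta_{r,p}\le4\sum_q\min\Big\{\frac r{f_q(a)},\ \frac{f_q(a)}r\Big\}.$$

Summing the geometric series gives $\sum_r\beta_{r,p}\le16Q$, and hence $\sum_{r,p}\beta_{r,p}^2\le256Q^3$. By (11), only $O(Q^2\log(2/\varepsilon))$ of the sets $P_{r,p}$ are nonempty. Together with Step 1, this gives $|P|=O(Q^3\varepsilon^{-2})$. □

## 3 Methodology for polygonal barriers and line barriers

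The bound (2) was proved for every antichain. An algorithm therefore needs neither the surface nor the decomposition. It only has to filter a sufficiently fine set of candidates.

In this section the norm is fixed and $V=F$. The barriers are either disjoint simple polygons with $N$ vertices in total, or a line with $N$ passages. Put

$$w=\min_{q,m}w_{q,m},\qquad\Delta=\max_md(Ex_1,Ex_m).$$

Note that $f_q\ge w\Delta$ everywhere.

**Algorithm for approximating $1/P/\mathcal B/d_{\mathcal B}/Q-\sum$:**

**Step 1** Divide $F$ into $O(N)$ closed convex polygonal cells. For a line barrier, use the two half-planes.

**Step 2** For every $m$ and every power of two $r\in[\varepsilon w\Delta/4,\,2\Delta]$, cover the norm ball of radius $r$ around $Ex_m$ by $O(\varepsilon^{-2})$ squares of norm diameter at most $\varepsilon r/8$. Choose one point in each nonempty intersection of a square with a cell. These points and the existing facilities are the candidates.

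**Step 3** Evaluate all criteria at all candidates. Use the visibility graph, or for a line barrier minimize over the passages.

**Step 4** Perform the two scans in the proof of Lemma 1.

**Output:** The points kept in the second scan.

**Theorem 3** *Under the assumptions of this section, the algorithm returns an $\varepsilon$-Pareto set whose size is bounded by (2). It uses a number of real arithmetic operations, comparisons and norm evaluations that is polynomial in $N$, $M$, $Q$, $1/\varepsilon$ and $\log(1/w)$.*

**Proof:** Let $X\in F$, and let $Ex_m$ be a nearest facility, at distance $\rho$. Then $f_q(X)\ge\rho$ for all $q$.

If $\rho\ge\Delta$, then $Ex_1$ weakly dominates $X$. If $\rho\le\varepsilon w\Delta/4$, then $Ex_m$ $(\varepsilon/4)$-dominates $X$. Otherwise $r/2<\rho\le r$ for one of the radii in Step 2. Some candidate $X'$ then shares a square and a convex cell with $X$, so that $d(X,X')\le\varepsilon\rho/4$.

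The candidates therefore form an $(\varepsilon/4)$-Pareto set. By the proof of Lemma 1, the output is an $\varepsilon$-Pareto set and an $(\varepsilon/4)$-antichain, which gives the size bound. There are $O(NM\varepsilon^{-2}\log(2/(\varepsilon w)))$ candidates, and every step is polynomial in this number and in $Q$. □

## 4 Examples

The first two examples give the lower bounds for Theorems 1 and 2. The third concerns the more general model of [12], in which each criterion has its own norm.

**Theorem 4**

*(a) For $Q\ge3$ and $0<\varepsilon\le1$, there is an instance of (1) in the Euclidean plane, without barriers and with $V=\mathbb R^2$, for which every $\varepsilon$-Pareto set has $\Omega(Q/\varepsilon^2)$ points.*

*(b) For $Q\ge3$ and $0<\varepsilon\le1/10$, there is an instance in a planar metric space for which every set $S$ as in Theorem 2 has $\Omega(Q/\varepsilon^2)$ points.*

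*(c) Let $p_1,\dots,p_Q\in(1,\infty)$ be distinct, and let criterion $q$ measure path lengths in the norm $l_{p_q}$. There is a constant $c>0$, depending on these norms, with the following property. For every $0<\varepsilon\le1$, some instance with polygonal barriers and a finite set $V$ has no $\varepsilon$-Pareto set with fewer than $c\,\varepsilon^{-(Q-1)}$ points.*

**Proof:** (a) Take $k=\lfloor Q/3\rfloor$ disjoint equilateral triangles of side $1$. Their corners are the existing facilities. For each corner $v$, introduce a criterion that puts so much of its weight on $v$ that it differs from $d(\cdot,v)$ by at most $\varepsilon/100$. Any remaining criteria repeat the first one.

Let $X$ lie within distance $1/10$ of the centre of a triangle. Its distances to the three corners are below $0.68$. The unit vectors $n_v=(X-v)/|X-v|$ leave no angular gap larger than $140^\circ$. By convexity of the norm, every $X'$ satisfies

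$$\max_v\big(|X'-v|-|X-v|\big)\ge\max_v\langle n_v,X'-X\rangle\ge|X'-X|/4. \tag{12}$$

If $X'$ $\varepsilon$-dominates $X$, the left side is at most $\varepsilon$. Hence the discs of radius $4\varepsilon$ around the points of an $\varepsilon$-Pareto set cover $k$ disjoint discs of radius $1/10$. The set has at least $k/(1600\varepsilon^2)$ points.

(b) Glue the $k$ filled triangles together at one corner, and use the path metric. This space is planar and has diameter at most $\Delta=2$. Let all points be admissible, and choose the criteria as in (a).

Let $X$ be as above, and suppose that $X'$ serves $X$ with absolute error $2\varepsilon$. Then $X'$ has distance less than $1$ from all corners of the triangle containing $X$, so it lies in that triangle. By (12), $|X'-X|\le9\varepsilon$. Comparing areas proves the bound.

(c) The vectors $\Lambda(u)=(\|u\|_{p_1},\dots,\|u\|_{p_Q})$, $u\in\mathbb R^2$, span $\mathbb R^Q$. To see this, note that

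$$\|(1,t)\|_p=1+t^p/p+o(t^p)\qquad\text{as }t\downarrow0.$$

In a nontrivial linear relation among the norms, the term with the smallest exponent could not cancel.

Choose $u_1,\dots,u_Q$ so that the vectors $\Lambda(u_i)$ form a basis. Their positive combinations form an open cone in the positive orthant. Its section by the hyperplane $\sum_qv_q=1$ contains at least $c\,\varepsilon^{-(Q-1)}$ vectors with mutual $l_1$-distances greater than $2\varepsilon$. These vectors form an $\varepsilon$-antichain, since on this section $v'\le(1+\varepsilon)v$ implies $\|v'-v\|_1\le2\varepsilon$.

Each vector $v=\sum_it_i\Lambda(u_i)$ in the cone can be approximated arbitrarily well by the vector of $l_{p_q}$-lengths of a simple polygonal path from the origin. Use $Q$ tight zigzags, the $i$-th consisting of short segments almost parallel to $\pm u_i$, with total Euclidean length $t_i|u_i|$. They fit into an arbitrarily small part of any sector at the origin, so the connecting segments have negligible length.

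Construct one such path for each vector of the antichain, using disjoint sectors. Thicken the paths to sufficiently narrow corridors, and let the barriers fill the complement. Place two existing facilities sufficiently close to the origin, and let $V$ consist of the far ends of the corridors. The strict inequalities persist, so $V$ is an $\varepsilon$-antichain. Its only $\varepsilon$-Pareto set is $V$ itself. □

## 5 Conclusions

For a common distance function and any fixed $Q\ge3$, the worst-case number of sites needed to approximate the efficient set of a planar median problem is $\Theta(\varepsilon^{-2})$, with or without barriers. For growing $Q$ it lies between $\Omega(Q\varepsilon^{-2})$ and $O(Q\varepsilon^{-2}\log^2(2/\varepsilon))$. For absolute errors in planar metric spaces it is $\Theta(Q\varepsilon^{-2})$ when $Q\ge3$ and $\varepsilon\le1/10$. With different norms and prescribed admissible sites, barriers can bring back the exponent $Q-1$ of general multiple objective programs.

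We have not determined whether the logarithmic factors can be removed uniformly in $Q$. One of them comes from the distant parts of the boundary in Lemma 5, and the other from the sum (11). The algorithm has not been tuned for speed. It would be useful to construct the list without first evaluating a much larger set of candidates.

## 6 Appendix

We prove Lemma 4. The construction uses fundamental cycles [15], and its faces play the role of the diamonds in [4].

Extend the forest to a spanning tree $T$ of $G'$ by at most $n-1$ *connecting edges*. The edges outside $T$ are dual to a spanning tree $T^*$ on the triangles of $G'$. This tree has maximum degree three. Root it arbitrarily, and assign the mass of each vertex to one incident triangle.

**Decomposition Procedure:**

**Step 1** Process $T^*$ from the leaves upwards. Whenever the remaining subtree at a node has mass greater than $1$, mark that node and disregard the subtree for the rest of this step.

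**Step 2** Mark both triangles at every connecting edge, and one triangle at every root of the forest.

**Step 3** Close the set of marked nodes under taking lowest common ancestors in $T^*$.

**Output:** The union $\Gamma$ of the edges of the marked triangles and the forest paths from their vertices to the roots.

Steps 1 and 2 mark at most $4n$ nodes, and Step 3 at most doubles this number. Deleting the marked nodes leaves at most $24n$ components of $T^*$. By Step 1, each has mass at most $1$. Each component has at most one marked neighbour above it. It also has at most one below it, since two would have their lowest common ancestor in the component.

The graph $\Gamma\cap T$ contains all roots, all connecting edges, and the forest path from each of its vertices to the corresponding root. It is therefore connected, and so is $\Gamma$. In particular, $\Gamma$ contains the fundamental cycle of each of its edges outside $T$.

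The triangles of one component lie in one face of $\Gamma$, because the edges dual to the tree edges of that component do not belong to $\Gamma$. The path in $T^*$ between two different components crosses an edge of a marked triangle. The fundamental cycle of that edge lies in $\Gamma$ and separates the two components. Hence the faces of $\Gamma$ are exactly the marked triangles and the components. There are at most $32n$ of them.

Consider the face given by a component. All triangles at a vertex in the open face belong to the component, which proves (i).

No connecting edge occurs on the boundary of this face, because both triangles at such an edge are marked. The non-forest edges on the boundary therefore correspond to the marked neighbours of the component. There are one or two of them, and each occurs once in the boundary walk.

Finally, every vertex of $\Gamma$ lies on a marked triangle or is an inner vertex of one of the chosen forest paths. Thus $\Gamma$ has no vertex of degree one, and a boundary walk never immediately reverses an edge. A walk in a forest without such reversals is a simple path. This proves (ii). □

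## References

[1] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, and D. Vanderpooten. Approximating multiobjective optimization problems: How exact can you be? arXiv:2305.15142, 2023.

[2] M.R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, Berlin, 1999.

[3] V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, page 175. Springer, 1974.

[4] V. Cohen-Addad, Ma. Pilipczuk, and Mi. Pilipczuk. Efficient approximation schemes for uniform-cost clustering problems in planar graphs. arXiv:1905.00656, 2019.

[5] V. Fredslund-Hansen, S. Mozes, and O. Weimann. A tight bound for facial distance patterns in planar graphs. arXiv:2608.07187, 2026.

[6] P. Gawrychowski, H. Kaplan, S. Mozes, M. Sharir, and O. Weimann. Voronoi diagrams on planar graphs, and computing the diameter in deterministic $\tilde O(n^{5/3})$ time. *SIAM Journal on Computing*, 50:509–554, 2021.

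[7] M. Gromov. Filling Riemannian manifolds. *Journal of Differential Geometry*, 18:1–147, 1983.

[8] H.W. Hamacher and S. Nickel. Multicriteria planar location problems. *European Journal of Operational Research*, 94:66–86, 1996.

[9] S. Ivanov. Filling minimality of Finslerian 2-discs. arXiv:0910.2257, 2009.

[10] G. Joret and C. Rambaud. Neighborhood complexity of planar graphs. arXiv:2302.12633, 2023.

[11] K. Klamroth. *Single-Facility Location Problems with Barriers*. Springer, New York, 2002.

[12] K. Klamroth and M.M. Wiecek. A multiple objective planar location problem with a line barrier. Preprint, 1997. See also: A bi-objective median location problem with a line barrier. *Operations Research*, 50:670–679, 2002.

[13] K. Kluk, H. Le, W. Nadara, Ma. Pilipczuk, H. Tierno, and Vinayak. A polynomial coreset for furthest neighbor in planar metrics. arXiv:2603.28100, 2026.

[14] J. Li and M. Parter. Planar diameter via metric compression. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, pages 152–163, 2019.

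[15] R.J. Lipton and R.E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189, 1979.

[16] S. Nickel, J. Puerto, A.M. Rodríguez-Chía, and A. Weissler. Multicriteria planar ordered median problems. *Journal of Optimization Theory and Applications*, 126:657–683, 2005.

[17] C.H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science*, pages 86–92, 2000.
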